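\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{examp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\cI}{\mathcal{I}_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{\large\bf Optimal Networks for Finite Population Learning:\\
Block Designs and the Fastest Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the communication model of Fan, Tong and Zeng, learning fails when at least a fraction $\be$ of $n$ Bayesian agents misestimate a Gaussian state. We ask how small the failure probability can be made by choosing a directed network for each $n$, when the other parameters are fixed and agents are patient enough to communicate. For $\be\le1/2$, nothing beats full information. For $\be>1/2$, the complete graph is beaten by a factor $\exp(\Theta(n^{2/3}))$. We determine the logarithm of the optimal probability up to $o(n^{1/3})$, and show that optimal networks give almost every agent $(c+o(1))n^{2/3}$ signals, with $c$ explicit. For every $\be\ne1/2$, we also obtain matching bounds under a budget of $K\sim bn^\kappa$ signals per agent, where $1/2<\kappa<1$. In both problems the rate is attained by approximate symmetric block designs, any networks that attain it have the limiting spectrum of such a design, and random regular graphs fall short.
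\end{abstract}

{\small\noindent\textsc{Keywords:} Social networks, finite population learning, learning rates, lower bounds, block designs, moderate deviations.}

\section{Introduction}

People who share information make better decisions, but they also come to share their mistakes. An organization that wants to avoid many simultaneous mistakes should therefore care both about how much each member knows and about how the members' sources overlap. The communication network governs both.

Fan, Tong and Zeng (2012, 2015), henceforth FTZ, provide a framework in which this concern can be measured.\footnote{Numbered statements of FTZ refer to the 2012 version.} Their agents collect Gaussian signals through a network, choose when to stop, and estimate a common state. A network achieves $(\varepsilon,\be,\delta)$-learning if, with probability at least $1-\delta$, less than a fraction $\be$ of the agents miss the state by more than $\varepsilon$. FTZ show that $\delta$ can be of order $\exp(-\bar\rho\varepsilon^2K/5)$ when every agent obtains $K$ signals of precision $\bar\rho$. The complete graph is their fastest example. They point out that the smallest possible $\delta$ is hard to identify, and their necessary condition gives no lower bound on it once all agents have many signals.

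This leaves three questions. What is the fastest rate that any network can deliver? Does the complete graph deliver it? If agents can absorb only a limited number of signals, how should the signals be allocated? We study these questions with all parameters other than the population and the budget fixed, and with agents patient enough to communicate.

The answer changes at $\be=1/2$. For $\be\le1/2$, full information is exactly optimal in every finite population. The case $\be>1/2$ describes a group that is harmed only when a supermajority is wrong, such as a body that acts by a two-thirds vote. Here the smallest failure probability $\delta_n^*$ satisfies
\[
\log\frac1{\delta_n^*}=\frac{\bar\rho\varepsilon^2}{2}\,n+C_1n^{2/3}+C_2n^{1/3}+o(n^{1/3}),
\]
with explicit constants $C_1>0$ and $C_2$. The complete graph achieves only the first term, up to $O(\log n)$. To achieve the rest, a network must withhold all but about $cn^{2/3}$ of the signals from almost every agent, although each agent would prefer to have them all.

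This expansion is a case of a more general result. For any $\be\ne1/2$, including the small tolerances usual in applications, we find the optimum under a budget of $K\sim bn^\kappa$ signals per agent, with $1/2<\kappa<1$. Its exponent is of order $n$, whereas the guarantee of FTZ is of order $K$. The last term of the expansion is sensitive to the pairwise overlaps between agents' sources. It is attained when the overlaps are nearly equal, as in a symmetric block design, and the fluctuations of a random regular graph are already too large.

The lower bounds hold for every network and every profile of exit decisions. The matching networks are constructed for each large $n$ separately, and their agents have strictly dominant strategies.

\medskip
\textsc{Relation to Literature.} The closest work is that of FTZ, whose game is adapted from Acemoglu, Bimpikis and Ozdaglar (2014). We know of no earlier determination of the optimal rate in this model. For agents who observe actions, Huang, Strack and Tamuz (2024) bound the speed of learning over time on all networks, and Arieli, Sandomirskiy and Smorodinsky (2020) use expanders to support sequential learning.

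The idea that fewer links can help a group is familiar. In Bala and Goyal (1998) and Zollman (2007), widely shared observations can end experimentation too early. Stein et al.\ (2026) find by simulation that free exchange can harm Bayesian agents with homophily. In our setting the data are exogenous and every additional signal lowers its recipient's probability of error. The gain comes from the joint distribution of the errors.

In statistics, balanced subsamples have long been used to reduce the variance of incomplete U-statistics (Blom, 1976; Kong and Zheng, 2021), and Minsker (2024) obtains sharp deviation constants for medians of overlapping subsample means. Designs help here for a related reason. Our main difficulty is to exclude all other networks, for which a variance need not determine a tail. The Gaussian inequality that does so, Lemma~\ref{lem:key}, is a relative of the theorem of Mulgund (2026) that the regular simplex maximizes a Gaussian maximum in stochastic order. Ours is asymptotic and concerns interior quantiles. Its proof uses the H\"older inequality of Chen, Dafnis and Paouris (2015) and a variant of the rescaling argument of Barthe (1998) and Forster (2002). Our construction starts from finite field graphs of the kind used by F\"uredi (1996), whose spectra are given by Gauss sums as in Szab\'o (2003).

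Section 2 recalls the model. Section 3 gives lower bounds for a finite population, and Section 4 finds the fastest rates and the networks that attain them. Section 5 lists what remains open. The supplementary materials contain the proofs.

\section{The Model}

There are $n$ agents in a directed graph $G_n$. The state is $\theta\sim N(0,1/\rho)$. Agent $i$ has a signal $s_i=\theta+z_i$, where the $z_i\sim N(0,1/\bar\rho)$ are independent of one another and of $\theta$. In each round, every agent sends all the signals she holds to her out-neighbors. Agent $i$ chooses a round $l_i\ge0$ after which she exits. From then on she receives nothing, but still transmits what she has.

Let $S_i\ni i$ be the set of agents whose signals she holds at exit, and let $k_i=|S_i|$. She takes the action $x_i=\E[\theta\mid s_j,\ j\in S_i]$ and has expected payoff
\[
\bar r^{\,l_i}\Big(\psi-\frac1{\rho+\bar\rho k_i}\Big),
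\]
where $\bar r\in(0,1)$ is the discount factor per round and $\psi$ is a constant.

\begin{defi}
Fix $\varepsilon>0$ and $\be\in(0,1)$, and let $m=\lceil\be n\rceil$. The failure probability of a network and an exit profile is
\[
\delta=\PP\big(\#\{i:|x_i-\theta|>\varepsilon\}\ge m\big).
\]
For an integer $1\le K\le n$, let $\delta^*_{n,K}$ be its minimum over all networks on $n$ agents and all pure equilibria in which every $k_i\le K$. Write $\delta_n^*=\delta^*_{n,n}$.
\end{defi}

Thus $\delta$ is the smallest tolerance for which $(\varepsilon,\be,\delta)$-learning occurs. Incentives play no part in our lower bounds. For the constructions we need the following condition.

\begin{ass}\label{ass:patient}
$0<(1-\bar r)\psi(\rho+\bar\rho)<1$.
\end{ass}

The first inequality says that $\psi>0$. If the second fails, all agents exit at once in every network.

\begin{lem}\label{lem:dominant}
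Under Assumption~\ref{ass:patient} there is a constant $k_0$ such that, for any agent with at least $k_0$ in-neighbors, exit after exactly one round is strictly dominant.
\end{lem}

Hence any family of sufficiently large sets $S_i\ni i$ is the unique equilibrium outcome of the network in which $i$ listens to $S_i\setminus\{i\}$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
a=\varepsilon\sqrt{\bar\rho},\qquad \gamma=\frac\rho{\bar\rho},\qquad \zeta=\Phi^{-1}(\be),\qquad \omega=\frac{\be(1-\be)}{\varphi(\zeta)^2}-1 .
\]
The constant $\omega$ is positive; see \eqref{eq:hermite2}. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_j$ is the $\ell_j$ norm of the singular values. We write $I$ for the identity, $J$ for the matrix of ones, and $\preceq$ for the positive semidefinite order. Limits may be taken along any infinite set of population sizes.

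\section{Lower Bounds for a Finite Population}

We begin with the case in which learning requires a correct majority.

\begin{prop}\label{prop:half}
If $\be\le1/2$, then for every $n$, every network and every exit profile,
\[
\delta\ge2\Phi\big(-\varepsilon\sqrt{\rho+\bar\rho n}\big).
\]
Equality holds when every agent obtains all $n$ signals.
\end{prop}

A correct majority lets an outside observer locate the state, and no observer can do better than the posterior mean. A correct minority does not identify the state in this way. To treat that case, and to take budgets into account, we separate the shocks common to all agents from the rest.

Let $\tau(k)=\sqrt{k(1-k/n)}$ and $\bar z=n^{-1}\sum_jz_j$, and define
\[
X=-\sqrt\rho\,\theta,\qquad Y=\sqrt{\bar\rho n}\,\bar z,\qquad g_i=-\frac{\sqrt{\bar\rho}}{\tau(k_i)}\sum_{j\in S_i}(z_j-\bar z).
\]
If $k_i=n$, let $g_i$ be an auxiliary independent standard normal variable. All these variables are standard normal, and $X$, $Y$ and the vector $g$ are independent. Since $x_i=\sum_{j\in S_i}s_j/(\gamma+k_i)$,
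\begin{equation}\label{eq:error}
\sqrt{\bar\rho}\,(\gamma+k_i)(x_i-\theta)=\sqrt\gamma X+\frac{k_i}{\sqrt n}Y-\tau(k_i)g_i .
\end{equation}
We call the covariance matrix $C$ of $g$ the \emph{overlap matrix}. For $k_i,k_j<n$,
\begin{equation}\label{eq:C}
C_{ij}=\frac{|S_i\cap S_j|-k_ik_j/n}{\tau(k_i)\tau(k_j)} .
\end{equation}
By \eqref{eq:error}, $x_i-\theta>\varepsilon$ exactly when
\begin{equation}\label{eq:t}
g_i<t_i(X,Y):=\frac{\sqrt\gamma X+k_iY/\sqrt n-a(\gamma+k_i)}{\tau(k_i)} .
\end{equation}
For $k_i=n$, we set $t_i=\infty$ if the numerator is positive and $t_i=-\infty$ otherwise.

\begin{prop}\label{prop:corner}
For every network, every exit profile and all real $X_0,Y_0$,
\[
\delta\ge\Phi(-X_0)\,\Phi(-Y_0)\;\PP\big(\#\{i:g_i<t_i(X_0,Y_0)\}\ge m\big).
\]
The last factor is at least $1/n$ whenever $\sum_i\Phi(t_i(X_0,Y_0))\ge m$.
\end{prop}

Like the conditions of FTZ, the second statement involves only the counts $k_i$. It remains informative when $\delta$ is exponentially small.

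\section{Optimal Networks and the Rates}

Given budgets $K=K_n$, define the \emph{target count}
\begin{equation}\label{eq:k}
k=\begin{cases}K,&\be<1/2,\\ \min\{K,\lfloor cn^{2/3}\rfloor\},&\be>1/2,\end{cases}
\qquad\text{where } c=\Big(\frac{2a\gamma}{\zeta}\Big)^{2/3}\text{ for }\be>1/2.
\end{equation}

\begin{ass}\label{ass:k}
$\be\ne1/2$, and $k\sim bn^\kappa$ for some $b>0$ and $1/2<\kappa<1$.
\end{ass}

For $\be>1/2$, this includes the unconstrained problem $K=n$. Put
\[
\cI(k)=\frac{\big(a(\gamma+k)+\zeta\tau(k)\big)^2}{2(\gamma+k^2/n)} .
\]

\subsection{Optimal Networks}

Our main lower bound on $\delta$ also describes the networks for which it is tight.

\begin{prop}\label{prop:lower}
Under Assumption~\ref{ass:k}, consider any sequence of networks and exit profiles in which every $k_i\le K$.
\begin{itemize}
\item[(a)] The failure probabilities satisfy
\begin{equation}\label{eq:main}
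\log\frac1\delta\le\cI(k)-\big(\omega+o(1)\big)\frac{a^2n}{2k}.
\end{equation}
\item[(b)] If equality holds in \eqref{eq:main}, then $k_i/k\to1$ uniformly outside a set of $o(n)$ agents, and $\|C-I\|_1=o(n)$.
\end{itemize}
\end{prop}

The term $\cI(k)$ is the cost of the cheapest common shock that misleads a fraction $\be$ of the agents on average. A slightly smaller shock suffices if $g$ happens to be unfavorable, which accounts for the second term. The next lemma limits how rare the network can make this event. It assumes no upper bound on the correlations.

\begin{lem}\label{lem:key}
Under Assumption~\ref{ass:k}, let $g\sim N(0,C)$ in $\mathbb R^n$ have unit variances. Suppose that $C_{ij}\ge-o(1)$ uniformly for $i,j$ outside a set of $o(n)$ indices, and put $e_n=\|C-I\|_1/n$. For each fixed $y>0$,
\[
\log\PP\Big(\#\big\{i:g_i<\zeta-y/\sqrt k\big\}\ge m\Big)\ge-\frac{y^2+o(1)}{2\omega+\zeta^2e_n^2}\cdot\frac nk .
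\]
\end{lem}

Proposition~\ref{prop:lower}(b) suggests which networks to look for.

\begin{defi}[\textsc{Approximate Design}]\label{def:design}
A sequence of families $(S_i)_{i\le n}$, with $i\in S_i$ and $|S_i|=k$, is an approximate design if, for large $n$,
\[
\|C\|\le\log^3n,\qquad \sum_{i\ne j}C_{ij}^2=o(n),\qquad \sum_{i,j}C_{ij}=o(n).
\]
\end{defi}

The second condition makes the overlaps nearly equal. The third says that the signals reach nearly equal numbers of agents.

\begin{prop}\label{prop:upper}
Under Assumption~\ref{ass:k},
\begin{itemize}
\item[(a)] every approximate design attains equality in \eqref{eq:main};
\item[(b)] there is an approximate design defined for all large $n$.
\end{itemize}
\end{prop}

\subsection{The Fastest Rates}

Lemma~\ref{lem:dominant} and Propositions~\ref{prop:lower} and~\ref{prop:upper} together give the optimal rate.

\begin{coro}\label{cor:budget}
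Under Assumptions~\ref{ass:patient} and~\ref{ass:k},
\[
\log\frac1{\delta^*_{n,K}}=\cI(k)-\big(\omega+o(1)\big)\frac{a^2n}{2k}.
\]
\end{coro}

Here $\cI(k)\sim a^2n/2$. For comparison, Proposition~4 of FTZ guarantees the exponent $a^2K/5$ when all agents have $K$ signals. Removing the budget gives the expansion announced in the introduction.

\begin{coro}\label{cor:free}
Under Assumption~\ref{ass:patient}, if $\be>1/2$, then
\[
\log\frac1{\delta_n^*}=\frac{a^2}2\left[n+\frac{3\gamma}{c^2}\,n^{2/3}+\Big(\frac{\gamma^2}{c^4}-\frac\omega c\Big)n^{1/3}\right]+o(n^{1/3}).
\]
In any sequence of networks with this rate, all but $o(n)$ agents obtain $(c+o(1))n^{2/3}$ signals, and all but $o(n)$ eigenvalues of the overlap matrix are $1+o(1)$.
\end{coro}

Two effects explain the power $2/3$. Agents with $k$ signals disagree by about $k^{-1/2}$, so a common shock must be larger to mislead a supermajority. This adds about $a\zeta n/\sqrt k$ to the exponent. But these agents also lean more on the common prior, which subtracts about $a^2\gamma n^2/(2k^2)$. The difference is largest at $k=cn^{2/3}$.

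\begin{examp}[\textsc{Two-Thirds Rule}]
Let $\varepsilon=\rho=\bar\rho=1$ and $\be=2/3$, and let Assumption~\ref{ass:patient} hold.
\end{examp}
The complete graph has exponent $n/2+O(\log n)$. With coefficients rounded, the optimum is $n/2+0.194\,n^{2/3}-0.114\,n^{1/3}$, and it uses about $2.78\,n^{2/3}$ signals per agent.

\begin{examp}[\textsc{Projective Space}]
The agents are the $n=Q^3+Q^2+Q+1$ points of projective $3$-space over the field with $Q$ elements. Each agent holds the signals on a different plane through her own point, and $K=Q^2+Q+1$.
\end{examp}
Such an assignment exists because the incidence graph is regular. Two planes share $Q+1$ points, so $C_{ij}=-1/(n-1)$ for $i\ne j$. This symmetric block design attains the optimal rate for its budget simultaneously for every $\be<1/2$.

\begin{examp}[\textsc{Random Regular Graph}]
Under Assumptions~\ref{ass:patient} and~\ref{ass:k}, let $G_n$ be a uniformly random undirected $(k-1)$-regular graph, where $n(k-1)$ is even.
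\end{examp}
Since the degree diverges, the spectrum of the centered and normalized adjacency matrix converges in probability to the semicircle law (Tran, Vu and Wang, 2013). The spectrum of $C$ then converges to the law of the square of a semicircular variable, so $\|C-I\|_1/n$ stays away from zero. By Proposition~\ref{prop:lower}(b), with probability tending to one the graph has $\delta\ge e^{c'n/k}\delta^*_{n,K}$ for a constant $c'>0$.

\section{Remarks and Further Research}

In the range we have treated, the number of signals per agent determines the main terms of the fastest rate, and the balance of the overlaps determines the last one. We have not treated budgets of order $\sqrt n$ or less, budgets proportional to $n$ when $\be<1/2$, or budgets $K<n$ when $\be=1/2$.

FTZ define perfect learning along a society, in which links are never deleted as the population grows. Our lower bounds apply to every society. The networks that match them are not nested, however, and for $\be>1/2$ we do not know the best rate that a single society can sustain at all population sizes.

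\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Acemoglu, D., Bimpikis, K. and Ozdaglar, A. (2014). Dynamics of information exchange in endogenous social networks. \emph{Theoretical Economics} 9.
\item Arieli, I., Sandomirskiy, F. and Smorodinsky, R. (2020). On social networks that support learning. arXiv:2011.05255.
\item Bala, V. and Goyal, S. (1998). Learning from neighbours. \emph{Rev. Econ. Stud.} 65.
\item Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134.
\item Blom, G. (1976). Some properties of incomplete U-statistics. \emph{Biometrika} 63.
\item Bobkov, S., G\"otze, F. and Houdr\'e, C. (2001). On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} 7.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280.
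\item Fan, J., Tong, X. and Zeng, Y. (2012). Communication learning in social networks: finite population and the rates. arXiv:1212.2893.
\item Fan, J., Tong, X. and Zeng, Y. (2015). Multi-agent inference in social networks: a finite population learning approach. \emph{J. Amer. Statist. Assoc.} 110.
\item Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65.
\item F\"uredi, Z. (1996). New asymptotics for bipartite Tur\'an numbers. \emph{J. Combin. Theory A} 75.
\item Huang, W., Strack, P. and Tamuz, O. (2024). Learning in repeated interactions on networks. \emph{Econometrica} 92.
\item Kong, X. and Zheng, W. (2021). Design based incomplete U-statistics. \emph{Statist. Sinica} 31.
\item Minsker, S. (2024). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. \emph{Math. Stat. Learn.} 7.
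\item Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
\item Stein, J., Cruz, S., Grossi, D. and Testori, M. (2026). Free information disrupts even Bayesian crowds. arXiv:2604.01838.
\item Szab\'o, T. (2003). On the spectrum of projective norm-graphs. \emph{Inform. Process. Lett.} 86.
\item Tran, L., Vu, V. and Wang, K. (2013). Sparse random graphs: eigenvalues and eigenvectors. \emph{Random Structures Algorithms} 42.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Zollman, K. (2007). The communication structure of epistemic communities. \emph{Philos. Sci.} 74.
\end{list}}

\newpage
\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{proof}[\textsc{Proof of Lemma~\ref{lem:dominant}}]
An agent receives her in-neighbors' own signals in the first round, whatever they do. As her in-degree grows, her payoff from exit after that round tends to $\bar r\psi$. By Assumption~\ref{ass:patient}, this exceeds the payoff $\psi-1/(\rho+\bar\rho)$ from immediate exit. It also exceeds $\bar r^2\psi$, which bounds the payoff from any later exit.
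\end{proof}

\begin{proof}[\textsc{Proof of Proposition~\ref{prop:half}}]
If learning succeeds, more than half of the actions lie within $\varepsilon$ of $\theta$, and so does their median. The median is a function of the signals. Given all signals, $\theta$ is normal with precision $\rho+\bar\rho n$. It therefore lies outside any given interval of length $2\varepsilon$ with probability at least $2\Phi(-\varepsilon\sqrt{\rho+\bar\rho n})$. Under full information all actions equal the posterior mean, and equality holds.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition~\ref{prop:corner}}]
Each $t_i$ is nondecreasing in both arguments. Restrict to the event $\{X\ge X_0,Y\ge Y_0\}$ and use independence. For the second statement, any integer variable $N\le n$ satisfies $\E N\le m-1+n\PP(N\ge m)$. Thus
\begin{equation}\label{eq:rev}
\E N\ge m\quad\Longrightarrow\quad\PP(N\ge m)\ge1/n.
\end{equation}
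\end{proof}

The remaining proofs use three known Gaussian facts. Write $\chi_F(\lambda)=\log\E e^{\lambda(F-\E F)}$, and let $g\sim N(0,C)$ have unit variances.

First, if $C\preceq pI$, then for nonnegative measurable $f_i$,
\begin{equation}\label{eq:holder}
\E\prod_if_i(g_i)\le\prod_i\big(\E f_i(g_i)^p\big)^{1/p}
\end{equation}
(Chen, Dafnis and Paouris, 2015, Theorem 1).

Second, let $\xi,\xi'$ be independent standard normal vectors. For smooth Lipschitz $F,G$,
\begin{equation}\label{eq:cov}
\operatorname{Cov}(F(\xi),G(\xi))=\int_0^1\E\big\langle\nabla G(\xi),\nabla F(u\xi+\sqrt{1-u^2}\,\xi')\big\rangle\,du,
\end{equation}
and $\chi_F(1)\le L^2/2$ for every $L$-Lipschitz function $F$ of $\xi$ (see Bobkov, G\"otze and Houdr\'e, 2001).

Third, let $\beta_l(t)$ be the coefficients of $\one\{\,\cdot<t\}$ in the orthonormal Hermite basis. Then
\begin{equation}\label{eq:hermite}
\Var\#\{i:g_i<t_i\}=\sum_{l\ge1}\sum_{i,j}\beta_l(t_i)\beta_l(t_j)C_{ij}^l .
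\end{equation}
Here $\beta_1(t)=-\varphi(t)$ and $\beta_2(t)=-t\varphi(t)/\sqrt2$. By Parseval's identity,
\begin{equation}\label{eq:hermite2}
\sum_{l\ge2}\beta_l(t)^2=\Phi(t)\Phi(-t)-\varphi(t)^2,\qquad\text{which equals }\omega\varphi(\zeta)^2\text{ at }t=\zeta .
\end{equation}
This is positive because an indicator is not affine.

From now on $p=\log^3n$. The next lemma treats weakly dependent vectors, and the one after it extracts a weakly dependent part from an arbitrary vector.

\begin{lem}\label{lem:mgf}
Let $g\sim N(0,C)$ have unit variances and $C\preceq pI$. Let $N=\#\{i:g_i<t_i\}$, where $t_i\in[-\infty,\infty]$.
\begin{itemize}
\item[(a)] Uniformly in $C$, the thresholds and $|\lambda|\le n^{-1/4}$,
\[
\chi_N(\lambda)=\tfrac12\lambda^2\big(\Var N+o(n)\big).
\]
\item[(b)] Under Assumption~\ref{ass:k}, if $\liminf n^{-1}\Var N>0$ and $y_n\asymp n/\sqrt k$, then
\[
\log\PP(N-\E N\ge y_n)\sim-\frac{y_n^2}{2\Var N}.
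\]
\end{itemize}
\end{lem}

\begin{proof}[\textsc{Proof of Lemma~\ref{lem:mgf}}]
Suppose that $\Delta=\sum_i\Delta_i(g_i)$, where each $\Delta_i$ takes values in an interval of length one. By \eqref{eq:holder} and the bound $e^u\le1+u+u^2$ for $|u|\le1$,
\begin{equation}\label{eq:bern}
\chi_\Delta(s)\le ps^2\sum_i\Var\Delta_i\quad(|s|\le1/p),\qquad\text{hence}\qquad\Var\Delta\le2p\sum_i\Var\Delta_i .
\end{equation}
In particular $\Var N\le pn$.

Fix a smooth nonincreasing $f$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\eta=n^{-1/20}$ and $F=\sum_if((g_i-t_i)/\eta)$. Write $g=C^{1/2}\xi$. As a function of $\xi$, $F$ satisfies
\[
|\nabla F|\le L_1=O(\sqrt{pn}/\eta),\qquad\|\nabla^2F\|\le L_2=O(p/\eta^2).
\]
The function
\[
\Gamma(\xi)=\int_0^1\E_{\xi'}\big\langle\nabla F(\xi),\nabla F(u\xi+\sqrt{1-u^2}\,\xi')\big\rangle\,du
\]
is $2L_1L_2$-Lipschitz. Let $\E_\lambda$ denote expectation under the density proportional to $e^{\lambda F}$. By \eqref{eq:cov}, $\E\Gamma=\Var F$ and $\chi_F'(\lambda)=\lambda\E_\lambda\Gamma$. By Jensen's inequality, the fact that $\chi_F\ge0$, and the Lipschitz bound, every real $s$ satisfies
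\[
s(\E_\lambda\Gamma-\E\Gamma)\le\log\E e^{s(\Gamma-\E\Gamma)+\lambda(F-\E F)}\le\tfrac12\big(2|s|L_1L_2+|\lambda|L_1\big)^2 .
\]
Take $s=\pm|\lambda|/(2L_2)$. For $|\lambda|\le2n^{-1/4}$ we get
\[
|\E_\lambda\Gamma-\E\Gamma|\le4|\lambda|L_1^2L_2=O(p^2n^{19/20})=o(n).
\]
Integration gives $\chi_F(\lambda)=\frac12\lambda^2(\Var F+o(n))$ in this range.

Now let $\Delta=N-F$. Each of its summands lies in $[-1,0]$ and is nonzero with probability at most $\eta$. So \eqref{eq:bern} applies with $\sum_i\Var\Delta_i\le\eta n$, and $|\Var F-\Var N|=O(p\sqrt\eta\,n)=o(n)$. With $\alpha=\sqrt\eta$, H\"older's inequality gives
\begin{align*}
\chi_N(\lambda)&\le(1-\alpha)\chi_F\big(\lambda/(1-\alpha)\big)+\alpha\chi_\Delta(\lambda/\alpha),\\
\chi_F\big((1-\alpha)\lambda\big)&\le(1-\alpha)\chi_N(\lambda)+\alpha\chi_\Delta\big(-(1-\alpha)\lambda/\alpha\big).
\end{align*}
Since $p|\lambda|/\alpha\le1$ for large $n$, both terms in $\chi_\Delta$ are at most $\lambda^2p\alpha n$. The factors $1-\alpha$ change the other terms by $O(\lambda^2p\alpha n)$. As $p\alpha\to0$, this proves (a).

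For (b), let $\nu_n=y_n^2/\Var N$, which diverges because $n/(kp)\to\infty$. For fixed $u$, the value $\lambda=uy_n/\Var N$ is $O(k^{-1/2})=o(n^{-1/4})$. So (a) gives $\chi_N(\lambda)/\nu_n\to u^2/2$. By the G\"artner--Ellis theorem, $(N-\E N)/y_n$ satisfies a large deviation principle with speed $\nu_n$ and rate function $u^2/2$. This implies (b).
\end{proof}

\begin{lem}\label{lem:split}
For $p>1$, every $n\times n$ matrix $C\succeq0$ can be written as $C=B+R$ with $B,R\succeq0$, $B\preceq p\diag(B)$ and $\rank R\le n/p$.
\end{lem}

\begin{proof}[\textsc{Proof of Lemma~\ref{lem:split}}]
The conclusions are preserved under limits, so by compactness we may assume $C\succ0$. Maximize
\[
\Psi(B)=p\log\det B-\sum_i\log B_{ii}\qquad\text{over }0\prec B\preceq C.
\]
Hadamard's inequality gives $\Psi(B)\le(p-1)\log\det B$, so a maximizer $B$ exists. Let $D=\diag(B)$ and $R=C-B$. The gradient of $\Psi$ at $B$ is $G=pB^{-1}-D^{-1}$.

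Every direction $-uu^{\top}$ is feasible. Hence $G\succeq0$, that is, $B\preceq pD$. The direction $R$ is also feasible, so $\tr(GR)\le0$, which forces $GR=0$. Thus $\rank R\le\dim\ker G$. This dimension is the multiplicity of the eigenvalue $p$ in $B^{1/2}D^{-1}B^{1/2}$, a positive definite matrix with trace $n$. It is therefore at most $n/p$.
\end{proof}

\begin{proof}[\textsc{Proof of Lemma~\ref{lem:key}}]
Let $q=\zeta-y/\sqrt k$ and $N=\#\{i:g_i<q\}$. Note that $e_n\le2$, that $\log n=o(n/k)$, and that
\begin{equation}\label{eq:gap}
m-\E N\sim y\varphi(\zeta)\,n/\sqrt k .
\end{equation}
Suppose that the claimed bound fails by a fixed multiple of $n/k$ along a subsequence. We work along that subsequence and reach a contradiction in four steps.

\textsc{Step 1.} We claim that no further subsequence admits matrices $0\preceq R\preceq C$ with
\begin{equation}\label{eq:heavy}
\tr R\ge n/\log^2n\qquad\text{and}\qquad n\rank R=o\big((\tr R)^2\big).
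\end{equation}
Given such $R$, write $g=g'+g''$ with independent $g'\sim N(0,C-R)$ and $g''\sim N(0,R)$. Let $\widetilde\PP$ be the law under which the covariance of $g''$ is multiplied by $1-s\operatorname{sgn}\zeta$, where $0<s<1/2$. Since $\zeta\ne0$, there is a constant $c_1>0$ such that
\[
\widetilde\E N=\sum_i\Phi\Big(\frac q{\sqrt{1-sR_{ii}\operatorname{sgn}\zeta}}\Big)\ge\E N+c_1s\tr R .
\]
Take $s=c_2n/(\sqrt k\tr R)$ with $c_2$ a large constant. Then $s\to0$, and $\widetilde\E N\ge m$ by \eqref{eq:gap}. So $\widetilde\PP(N\ge m)\ge1/n$ by \eqref{eq:rev}. A Gaussian integral gives $\E(d\widetilde\PP/d\PP)^2=(1-s^2)^{-(\rank R)/2}$. By Cauchy--Schwarz and \eqref{eq:heavy},
\[
\log\PP(N\ge m)\ge-2\log n-s^2\rank R=-o(n/k),
\]
contrary to our supposition. This proves the claim. Applying it to spectral parts of $C$, we see that
\begin{equation}\label{eq:ui}
\text{any $o(n)$ eigenvalues of $C$ have sum $o(n)$.}
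\end{equation}

\textsc{Step 2.} We now condition on a part of low rank. Take $C=B+R$ from Lemma~\ref{lem:split}. Since $\rank R\le n/\log^3n$, Step 1 implies $\tr R=O(n/\log^{3/2}n)$. Write $g=g'+g''$ as before. Let $\mathcal A$ be the event that
\[
\E[N\mid g'']\ge\E N-1\qquad\text{and}\qquad|g_i''|\le3\sqrt{R_{ii}\log n}\quad\text{for all }i.
\]
Because $0\le N\le n$, the first condition has probability at least $1/n$. The second fails with probability at most $2n^{-7/2}$. So $\PP(\mathcal A)\ge1/(2n)$. Fix a value of $g''$ in $\mathcal A$. All estimates below are uniform in this value.

Put $\tilde g_i=g_i'/\sqrt{B_{ii}}$ and $t_i=(q-g_i'')/\sqrt{B_{ii}}$. If $B_{ii}=0$, use an independent standard normal $\tilde g_i$ and the appropriate $t_i=\pm\infty$. Then $N=\#\{i:\tilde g_i<t_i\}$, and the covariance $\widetilde C$ of $\tilde g$ has unit diagonal and satisfies $\widetilde C\preceq pI$.

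Before conditioning, $\E(g_i-\tilde g_i)^2=R_{ii}+(1-\sqrt{1-R_{ii}})^2\le2R_{ii}$. Write $g=U\xi$ and $\tilde g=\widetilde U\xi$ with a common standard normal vector $\xi$. Then
\[
\|C-\widetilde C\|_1\le\|U-\widetilde U\|_2\big(\|U\|_2+\|\widetilde U\|_2\big)\le2\sqrt{2n\tr R}=o(n).
\]
Hence \eqref{eq:ui} also holds for $\widetilde C$.

Call $i$ \emph{good} if $R_{ii}\le\log^{-5/4}n$ and $i$ lies outside the exceptional set in the hypothesis. All but $o(n)$ indices are good. Uniformly over good $i,j$, we have $t_i\to\zeta$ and $\widetilde C_{ij}\ge-\eta$, for some positive $\eta=\eta_n\to0$. The latter uses $|R_{ij}|\le\sqrt{R_{ii}R_{jj}}$.

\textsc{Step 3.} We bound the conditional variance from below. Write $\widetilde C_{ij}=\langle u_i,u_j\rangle$ with unit vectors $u_i\in\mathbb R^n$. Let $V$ be spanned by the $u_i$ with $i$ not good, together with the eigenvectors of $\sum_iu_iu_i^\top$ whose eigenvalues exceed $\eta^{-1/2}$. Then $\dim V=o(n)$. Let $P$ be the orthogonal projection onto $V^\perp$, and let $W_{ij}=\langle Pu_i,Pu_j\rangle$.

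We have $0\preceq W\preceq\widetilde C$ and $\|W\|\le\eta^{-1/2}$, so $\sum_{i,j}W_{ij}^2\le\eta^{-1/2}n$. Moreover, $\tr(\widetilde C-W)$ is at most the sum of the $\dim V$ largest eigenvalues of $\widetilde C$, which is $o(n)$. Thus $\tr W=n-o(n)$ and $\|W-I\|_1=ne_n+o(n)$. Cauchy--Schwarz gives
\[
\sum_iW_{ii}^2\ge n-o(n),\qquad\sum_{i,j}W_{ij}^2=\|W-I\|_2^2+2\tr W-n\ge(1+e_n^2-o(1))n .
\]

The $l$th term of \eqref{eq:hermite} for $\tilde g$ is $T_l=|\sum_i\beta_l(t_i)u_i^{\otimes l}|^2\ge0$. For $l\ge2$, applying $P$ to the first two tensor factors cannot increase the norm, so
\[
T_l\ge\sum_{i,j\text{ good}}\beta_l(t_i)\beta_l(t_j)\,W_{ij}^2\,\widetilde C_{ij}^{\,l-2}.
\]
The entries of $W$ omitted from this sum are zero. For $l=2$ we get $T_2\ge(\beta_2(\zeta)^2(1+e_n^2)-o(1))n$. For fixed $l\ge3$ with $\beta_l(\zeta)\ne0$, the products of coefficients are eventually positive and $\widetilde C_{ij}^{\,l-2}\ge-\eta$. Hence
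\[
T_l\ge(\beta_l(\zeta)^2-o(1))\sum_iW_{ii}^2-O(\eta)\sum_{i,j}W_{ij}^2\ge(\beta_l(\zeta)^2-o(1))n .
\]
Sum over $2\le l\le l_0$ and then let $l_0\to\infty$. By \eqref{eq:hermite2},
\[
\Var(N\mid g'')\ge n\varphi(\zeta)^2\big(\omega+\tfrac12\zeta^2e_n^2-o(1)\big).
\]

\textsc{Step 4.} On $\mathcal A$, the event $N\ge m$ occurs whenever $N-\E[N\mid g'']\ge m-\E N+1$. By Lemma~\ref{lem:mgf}(b), \eqref{eq:gap} and Step 3,
\[
\log\PP(N\ge m)\ge-\log(2n)-\frac{y^2+o(1)}{2\omega+\zeta^2e_n^2}\cdot\frac nk .
\]
This is the desired contradiction.
\end{proof}

In the next two proofs we write $\tau=\tau(k)$, $\sigma^2=\gamma+k^2/n$, and
\begin{equation}\label{eq:mu}
\mu=\frac{a(\gamma+k)+\zeta\tau}{\sigma^2}=\frac{an}k\Big(1+O\big(k^{-1/2}+n/k^2\big)\Big),\qquad\Lambda=\mu\tau\sim\frac{an}{\sqrt k}.
\end{equation}

\begin{proof}[\textsc{Proof of Proposition~\ref{prop:lower}}]
We find one common shock that is effective against every admissible count $k_i$, and then apply Lemma~\ref{lem:key}.

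\textsc{Step 1.} Let $w=k/(n-k)$, $w_i=k_i/(n-k_i)$ and $r_i=\sqrt{w_i/w}\in(0,\infty]$. For real $q,d$, define $(X_0,Y_0)$ by
\[
A:=\sqrt\gamma X_0-a\gamma=\frac{q+d}2\sqrt{nw},\qquad
T:=A+\sqrt nY_0-an=\frac{q-d}2\sqrt{n/w}.
\]
The numerator in \eqref{eq:t} is $(1-k_i/n)A+(k_i/n)T$. For $k_i<n$ it follows that
\begin{equation}\label{eq:ti}
t_i(X_0,Y_0)=\frac{q+d}{2r_i}+\frac{(q-d)r_i}2=q+\frac{1-r_i}{2r_i}\big[q(1-r_i)+d(1+r_i)\big].
\end{equation}

The cost $H(q,d)=(X_0^2+Y_0^2)/2$ is a quadratic polynomial whose second derivatives are $O(k+n/k)=O(k)$. As $d$ varies, $(X_0,Y_0)$ traces the line
\[
\sqrt\gamma X_0+kY_0/\sqrt n=a(\gamma+k)+q\tau .
\]
For $q=\zeta$, the point of this line nearest the origin is $\mu(\sqrt\gamma,k/\sqrt n)$. It corresponds to $d=d_0$, where
\begin{equation}\label{eq:d0}
\zeta+d_0=\frac{2\gamma(\mu-a)}{\sqrt{nw}}=\frac{2a\gamma n}{k^{3/2}}\Big(1+O\big(k^{-1/2}+n/k^2+k/n\big)\Big).
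\end{equation}
At $(\zeta,d_0)$ we have $H=\cI(k)$, $\partial_dH=0$ and $\partial_qH=\Lambda$. Now fix $q=\zeta-a\omega/\sqrt k$. For any $d=d_0+O(k^{-1/2})$,
\begin{equation}\label{eq:H}
H(q,d)=\cI(k)-\big(a^2\omega+o(1)\big)n/k .
\end{equation}

\textsc{Step 2.} We choose $d=d_0+O(k^{-1/2})$ in three cases.

If $\zeta<0$, take $d=d_0$. Here $k=K$, so every $r_i\le1$. By \eqref{eq:d0}, $\sqrt k(\zeta+d_0)\to\infty$, so $d\ge|q|$ for large $n$. Then \eqref{eq:ti} gives $t_i\ge q+|q|(1-r_i)$.

If $\zeta>0$ and $k<K$, take $d=0$. Here $k=\lfloor cn^{2/3}\rfloor$, and \eqref{eq:d0} gives $d_0=O(n^{-1/3})=O(k^{-1/2})$. By \eqref{eq:ti}, $t_i=q+q(1-r_i)^2/(2r_i)$. If $k_i=n$, then $t_i=\infty$ because $T>0$.

If $\zeta>0$ and $k=K$, take $d=\max\{d_0,0\}$. The leading factor in \eqref{eq:d0} is $\zeta(cn^{2/3}/k)^{3/2}\ge\zeta$. So either $d_0>0$ for large $n$, or $k\sim cn^{2/3}$ and $d_0\ge-O(k^{-1/2})$. Since every $r_i\le1$, \eqref{eq:ti} gives $t_i\ge q+q(1-r_i)^2/(2r_i)$.

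In all three cases $t_i\ge q$ for every $i$. Moreover, $t_i-q$ is bounded away from zero when $k_i/k$ is bounded away from one.

\textsc{Step 3.} By \eqref{eq:H}, $X_0,Y_0=O(\sqrt n)$, so $\log[\Phi(-X_0)\Phi(-Y_0)]\ge-H(q,d)-O(\log n)$. Let $\Pi=\PP(\#\{i:g_i<t_i\}\ge m)$. Proposition~\ref{prop:corner} yields
\begin{equation}\label{eq:master}
\log(1/\delta)\le\cI(k)-\big(a^2\omega+o(1)\big)n/k-\log\Pi .
\end{equation}

Every subsequence has a further subsequence of one of two kinds. In the first, $k_i/k$ stays away from one for a fixed positive fraction of the agents. Since $\Phi(q)\to\be$, Step 2 gives $\sum_i\Phi(t_i)\ge m$ for large $n$, and hence $\Pi\ge1/n$. Then \eqref{eq:master} gives \eqref{eq:main} with $2\omega$ in place of $\omega$.

In the second, $k_i/k\to1$ uniformly outside $o(n)$ agents. Among the remaining agents, \eqref{eq:C} gives $C_{ij}\ge-\sqrt{w_iw_j}=-o(1)$. Since $t_i\ge q$, Lemma~\ref{lem:key} with $y=a\omega$ bounds $\Pi$ from below, and
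\[
\log\frac1\delta\le\cI(k)-\Big(\omega-\frac{\omega^2}{2\omega+\zeta^2e_n^2}+o(1)\Big)\frac{a^2n}k .
\]
Apart from its $o(1)$ term, the bracket is at least $\omega/2$, and it tends to $\omega/2$ only if $e_n\to0$. This proves (a). It also shows that equality in \eqref{eq:main} excludes subsequences of the first kind and forces $e_n\to0$, which is (b).
\end{proof}

\begin{proof}[\textsc{Proof of Proposition~\ref{prop:upper}(a)}]
Let $Z=\sqrt\gamma X+kY/\sqrt n\sim N(0,\sigma^2)$, $h=a(\gamma+k)/\tau\asymp\sqrt k$ and $t=Z/\tau-h$. By \eqref{eq:error}, agent $i$ is wrong exactly when $g_i<t$ or $g_i>t+2h$. By symmetry, $\delta$ is twice the probability that learning fails and $t\ge-h$.

Put $u=\zeta-t$. The event $u\le0$ has probability $\Phi(-\sqrt{2\cI(k)})\le e^{-\cI(k)}$. By convexity of the square, the density of $u$ is at most $\sqrt n\exp(-\cI(k)+\Lambda u)$. Let $\delta(u)$ be the conditional failure probability. Since $\log n=o(n/k)$, it suffices to prove
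\begin{equation}\label{eq:goal}
e^{\Lambda u}\delta(u)\le\exp\Big((\omega+o(1))\frac{a^2n}{2k}\Big)\qquad\text{uniformly for }0\le u\le\zeta+h .
\end{equation}
Integration over $u$ then gives the reverse of \eqref{eq:main}. Let $u_0=k^{-1/2}\log^4n$.

\textsc{Case 1}, $u\le u_0$. Let $N=\#\{i:g_i<t\}$. By \eqref{eq:hermite}, \eqref{eq:hermite2} and Definition~\ref{def:design}, $\Var N=(\omega\varphi(\zeta)^2+o(1))n$. Take $\lambda=\Lambda/(n\varphi(\zeta))=O(k^{-1/2})$. Then
\[
\lambda(m-\E N)\ge\Lambda u-O(\Lambda u_0^2)=\Lambda u-o(n/k).
\]
Markov's inequality and Lemma~\ref{lem:mgf}(a) give
\[
\PP(N\ge m)\le\exp\Big(-\Lambda u+\frac{\omega\Lambda^2}{2n}+o(n/k)\Big).
\]
The probability that some $g_i$ exceeds $t+2h\ge h$ is at most $ne^{-h^2/2}$. This is $o(e^{-\Lambda u_0})$ because $\kappa>1/2$. Since $\Lambda^2/n\sim a^2n/k$, \eqref{eq:goal} follows.

\textsc{Case 2}, $u>u_0$. Each agent is wrong with conditional probability
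\[
\pi=\Phi(t)+\Phi(-t-2h)\le\min\{2\Phi(t),\ \Phi(t)+\Phi(-h)\}.
\]
For large $n$ we have $\pi<\be$, and the binary relative entropy satisfies $\KL(\be\|\pi)\ge c_3u^2$ for a constant $c_3>0$. For $u$ above a large constant, this follows from $\KL(\be\|\pi)\ge\be\log(1/\pi)-\log2$. For the other $u$ it follows from Pinsker's inequality, since $\Phi(-h)=o(u_0)$. By \eqref{eq:holder},
\[
\delta(u)\le\inf_{s>0}e^{-s\be n}(1-\pi+\pi e^{ps})^{n/p}=e^{-n\KL(\be\|\pi)/p}\le e^{-c_3nu^2/p}.
\]
This is at most $e^{-\Lambda u}$ for large $n$, because $nu_0/(p\Lambda)\to\infty$.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition~\ref{prop:upper}(b)}]
We build an algebraic network with roughly the right parameters and then thin it.

\textsc{Step 1.} We claim that for any $b_1,b_2>0$ there are prime powers $Q\sim b_1n^\kappa$ and divisors $v$ of $Q-1$ with $v\sim b_2n^{1-\kappa}$. It suffices to achieve relative errors $O(\eta)$ for each fixed small $\eta>0$ and all large $n$.

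If $\kappa=2/3$, choose coprime positive integers $j_1,j_2$ with $|j_1/j_2-b_2/\sqrt{b_1}|\le\eta$. The prime number theorem for progressions gives a prime $\ell\sim\sqrt{b_1}\,n^{1/3}$ with $\ell\equiv-1\pmod{j_1}$ and $\ell\equiv1\pmod{j_2}$. Take $Q=\ell^2$ and $v=j_1(\ell-1)/j_2$.

If $\kappa\ne2/3$, put $Q_0=b_1n^\kappa$ and $j_0=\min\{b_2n^{1-\kappa},(b_1/b_2)n^{2\kappa-1}\}$. Then $j_0\to\infty$, and $2j_0\le Q_0^{1/2-\alpha}$ for some $\alpha>0$ and all large $n$. The Bombieri--Vinogradov theorem gives
\[
\sum_{j\le Q_0^{1/2-\alpha}}\ \max_{x\le2Q_0}\Big|\sum_{\substack{\ell\le x\text{ prime}\\ \ell\equiv1\ (\mathrm{mod}\ j)}}\log\ell-\frac x{\phi(j)}\Big|=o(Q_0),
\]
where $\phi$ is Euler's function. Suppose that no prime $Q\in(Q_0,(1+\eta)Q_0]$ is $1$ modulo any $j\in[j_0,(1+\eta)j_0]$. Then each such $j$ contributes at least $\eta Q_0/(2j)$, for a total of order $Q_0$, a contradiction. So such $Q$ and $j$ exist. Take $v=j$ if $\kappa>2/3$, and $v=(Q-1)/j$ otherwise.

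Apply the claim with $Q\sim(1+2\eta)k$ and $v\sim n/((1+\eta)k)$, and let $\eta\to0$ slowly. We obtain $Q$ and $v\mid Q-1$ with
\[
Q\sim k,\qquad k+1\le n/v\le Q .
\]

\textsc{Step 2.} Let $\mathcal H$ be the subgroup of index $v$ in $\mathbb F_Q^*$. On the group $\mathbb F_Q\times(\mathbb F_Q^*/\mathcal H)$, let $M_0$ be the adjacency matrix of the Cayley digraph with connection set $\{(x,x\mathcal H):x\ne0\}$. Its eigenvalues are the sums over $x\ne0$ of an additive character times a multiplicative character. The trivial pair gives $Q-1$. Every other pair gives $0$, $-1$ or a Gauss sum of modulus $\sqrt Q$. Hence $\|M_0-J/v\|\le\sqrt Q$.

The first coordinate divides the group into $Q$ fibers of size $v$. Each row and each column of $M_0$ has exactly one nonzero entry in every fiber other than its own, and none in its own. Keep $n$ elements, consisting of whole fibers and at most one partial fiber. The resulting principal submatrix $M_1$ has zero diagonal, has all row and column sums in $[n/v-2,n/v]$, and satisfies $\|M_1-J/v\|\le\sqrt Q$.

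\textsc{Step 3.} Let $d_i\ge k-1$ be the row sums of $M_1$. Independently for each $i$, let $S_i$ consist of $i$ and a uniformly random set of $k-1$ positions in the support of row $i$. Let $M$ be the matrix with rows $\one_{S_i}$, so that
\[
C=\tau^{-2}\big(M-\tfrac knJ\big)\big(M-\tfrac knJ\big)^\top .
\]
The retention probabilities are $\pi_i=(k-1)/d_i=kv/n+O(1/k)=1-o(1)$. Since $\|M_1\|=O(k)$, the matrix $E=\E M-\frac knJ$ differs from $\frac{kv}n(M_1-J/v)$ by $O(1)$ in operator norm. Therefore
\begin{equation}\label{eq:E}
\|E\|\le(1+o(1))\sqrt k,\qquad|E^\top\one|=O(\sqrt n).
\end{equation}

The rows $\Xi_i$ of $\Xi=M-\E M$ are independent and centered, with $|\Xi_i|^2=d_i\pi_i(1-\pi_i)=o(k)$. The covariance matrix $\Sigma_i$ of $\Xi_i$ is at most $2(1-\pi_i)$ times the coordinate projection onto the support of row $i$ of $M_1$. Summing over $i$ gives $\|\sum_i\Sigma_i\|=o(k)$. Hence
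\[
\E|\Xi^\top\one|^2=\sum_i|\Xi_i|^2=o(nk),\qquad
\E\|\Xi\|_4^4\le\sum_i|\Xi_i|^4+\Big\|\sum_i\Sigma_i\Big\|_2^2=o(nk^2).
\]

We also use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite $n\times n$ matrices have norms at most $L$, and that so does the sum of their means. Then their sum has norm at least $uL$ with probability at most $n(e/u)^u$, for $u\ge e$. With $L=k$ and $u=\log n$, we get $\|\Xi\|^2\le k\log n$ with probability tending to one. Together with Markov's inequality, this shows that some outcome has
\[
\|\Xi\|^2\le k\log n,\qquad\|\Xi\|_4=o(n^{1/4}\sqrt k),\qquad|\Xi^\top\one|^2=o(nk).
\]

Fix this outcome. Since $M-\frac knJ=E+\Xi$ and $\tau^2\sim k$, \eqref{eq:E} and the triangle inequality give
\[
\|C\|=O(\log n),\qquad\sum_{i,j}C_{ij}^2=\frac{\|E+\Xi\|_4^4}{\tau^4}\le n+o(n),\qquad\sum_{i,j}C_{ij}=\frac{|(E+\Xi)^\top\one|^2}{\tau^2}=o(n).
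\]
The diagonal contributes exactly $n$ to the middle sum, so Definition~\ref{def:design} is satisfied.
\end{proof}

\begin{proof}[\textsc{Proof of Corollary~\ref{cor:free}}]
Apply Corollary~\ref{cor:budget} with $K=n$, so that $k=\lfloor cn^{2/3}\rfloor$ for large $n$. Put $u=\gamma c^{-2}n^{-1/3}$. Since $\zeta=2a\gamma c^{-3/2}$, we have $\zeta\tau/(ak)=2u-\gamma/k+O(1/n)$. Thus
\[
a(\gamma+k)+\zeta\tau=ak\big(1+2u+O(1/n)\big),\qquad\gamma+\frac{k^2}n=\frac{k^2}n\big(1+u+O(1/n)\big).
\]
It follows that
\[
\cI(k)=\frac{a^2n}2\cdot\frac{(1+2u)^2}{1+u}+O(1)=\frac{a^2n}2\,(1+3u+u^2)+O(1).
\]
Subtracting $(\omega+o(1))a^2n/(2k)$ gives the expansion. The last statement follows from Proposition~\ref{prop:lower}(b).
\end{proof}

\end{document}
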